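# A Direct Stability Proof for Event-Triggered State Estimation with Noisy Sensor Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheres, Chong, Postoyan and Heemels designed transmission rules for noisy, asynchronous sensors under which a nonlinear observer has an input-to-state (practically) stable estimation error and no Zeno solutions. We give a short, complete proof under their hypotheses: a continuous, forward complete plant and observer, identically initialized observer copies, a growth bound on the network-induced error, and an $\mathcal L_2$-gain condition. As in their proof, the initially stored noise samples count as part of the input, and we show that this convention is necessary. We keep their Lyapunov function. One scalar inequality replaces the hybrid Lyapunov theorem and the comparison lemma, and no result on differential inclusions or hybrid viability is needed.

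## I. Introduction

Sensors that share a packet-based network should transmit only when their data are needed. Dynamic event-triggering achieves this with an auxiliary variable that calls for a transmission when it runs out, see, e.g., [1]. In [2], it was combined with the transmission intervals of [3] to enforce a minimum time between events. Scheres et al. [4] extended this design to state estimation with several noisy sensors. Their main theorem says that the resulting hybrid system is persistently flowing and input-to-state (practically) stable.

The proof in [4] is a sketch. It refers to [2] for the Lyapunov computation and rests on three further results:

1. a Lyapunov theorem for persistently flowing hybrid systems, reduced in turn to the comparison argument of [5, Lemma 2.14];
2. a proposition on a differential inclusion for the weights in the Lyapunov function, derived from [3] and [6, Theorem 4.3];
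3. the viability criterion [6, Proposition 2.10], adapted to systems with inputs.

The later paper [7] uses the first of these in the same form, and [8] develops the theory behind the third. The estimator in [9] has a different trigger and gives practical stability. We know of no other proof of the theorem of [4].

In this paper we prove the theorem without these three results. We observe that the excess $\bar u$ of the Lyapunov function over a noise-dependent level never increases, and therefore satisfies
$$\bar u(t)+t\,a(\bar u(t))\le \bar u(0)$$
for a function $a\in\mathcal K_\infty$. This is already the stability estimate, so no comparison system is needed. It holds on every solution, complete or not. We can thus use it to exclude finite escape times, after which persistent flow follows from local existence for an ordinary differential equation. The weights come from stopping the scalar equation that defines the minimum inter-event time.

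The hypotheses are those of [4], including its implicit continuity requirements and its bound on the stored noise samples (Remark 1). The Lyapunov function and the completion of squares are not new: they come from [2]–[4]. Splitting at a noise-dependent level is standard [5], and the monotonicity argument is the one familiar from $O(1/t)$ bounds for gradient flows. Our contribution is to show that these elementary steps suffice for the whole theorem.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathcal A}$ for the distance to a set $\mathcal A$, and $Dh$ for the Jacobian of $h$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [6]. Two textbook facts are used.

**(F1)** Let $P$ be locally Lipschitz, and let $f$ and $\ell$ be continuous. If $\langle\nabla P(x),f(x)\rangle\le\ell(x)$ for almost all $x$, then for every $x$
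$$\limsup_{h\downarrow0}\frac{P(x+hf(x))-P(x)}{h}\le\ell(x).$$
This follows from Clarke's gradient formula [10, Theorem 2.5.1]. It lets us apply almost-everywhere gradient inequalities along solutions.

**(F2)** If $f$ is continuous and $\nu$ is measurable and essentially bounded, then $\dot x=f(x,\nu(t))$ has a local solution from every initial point. This is Carathéodory's theorem [11, Chapter 2, Theorem 1.1].

### B. Hybrid systems

Hybrid arcs and solution pairs $(\xi,\nu)$ are as in [6], [12]. They are indexed by the time $t$ and the jump count $j$, and $\xi$ is locally absolutely continuous in $t$. The norm $\|\nu\|_\infty$ bounds $|\nu|$ at almost all flow times and at all jumps. All inputs have finite norm. When we prolong a solution, the input may be continued by any bounded measurable signal.

**Definition 1.** A hybrid system is *persistently flowing* if $t$ is unbounded on the domain of every maximal solution pair.

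**Definition 2.** For such a system, a closed set $\mathcal A$ is *input-to-state practically stable* (ISpS) over a family of solution pairs if there are $B\in\mathcal{KL}$, $\Gamma\in\mathcal K$ and $d\ge0$ such that each pair in the family satisfies
$$|\xi(t,j)|_{\mathcal A}\le B(|\xi(0,0)|_{\mathcal A},t)+\Gamma(\|\nu\|_\infty)+d$$
on its domain. It is *input-to-state stable* (ISS) if one can take $d=0$.

The scalar inequality is the following.

**Proposition 3.** Let $a\in\mathcal K_\infty$ and $c\ge0$. Suppose that a hybrid arc $u\ge0$ does not increase at jumps and satisfies $\dot u\le c-2a(u)$ at almost all flow times. Then, on its domain,
$$u(t,j)\le b(u(0,0),t)+a^{-1}(c),\qquad b(\cdot,t):=(\mathrm{id}+t\,a)^{-1},$$
and $b\in\mathcal{KL}$.

*Proof.* Put $\bar u:=\max\{u-a^{-1}(c),0\}$. Almost everywhere on $\{\bar u>0\}$ we have $\dot{\bar u}\le-a(u)\le-a(\bar u)$, and almost everywhere on $\{\bar u=0\}$ we have $\dot{\bar u}=0$. Jumps do not increase $\bar u$, so $\bar u$ is nonincreasing. Hence $\dot{\bar u}\le-a(\bar u(t,j))$ at almost all flow times before $(t,j)$. Integrating gives
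$$\bar u(t,j)+t\,a(\bar u(t,j))\le \bar u(0,0)\le u(0,0),$$
which is the claimed bound. Finally, $b(\cdot,t)\in\mathcal K_\infty$, and $b(\rho,t)$ is nonincreasing in $t$ and at most $a^{-1}(\rho/t)$ for $t>0$. ∎

## III. Problem formulation

We recall the setup of [4]. The plant, its sensors $i=1,\dots,N$, and the observer are
$$\dot x=f_p(x,v),\qquad \tilde y_i=h_{p,i}(x)+w_i,\tag{1}$$
$$\dot z=f_o(z,\bar y),\qquad \chi=h_o(z).\tag{2}$$
Here $v$ is a disturbance, $w_i$ is measurement noise, and $\chi$ estimates $x$. Symbols without the index $i$ denote stacked vectors.

The maps $f_p,f_o$ are continuous and $h_p,h_o$ are continuously differentiable. In [4] this regularity, like the continuity of $\varrho_i$ below, is partly implicit in the use of the hybrid basic conditions.

When node $i$ transmits, the held output $\bar y_i$ is set to $\tilde y_i$. Between transmissions it obeys $\dot{\bar y}_i=Dh_{p,i}(\chi)f_p(\chi,0)$. Every node receives all transmissions and runs its own copy of the observer.

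**Assumption 1.** All copies of $(z,\bar y)$ start from the same value, so that a single pair $(z,\bar y)$ describes them.

**Assumption 2.** For all initial states and all bounded measurable inputs $v$ and $\bar y$, equations (1) and (2) have unique solutions, defined for all $t\ge0$.

The problem is to bound the estimation error $e:=\chi-x$ and to show that transmissions do not accumulate.

## IV. Hybrid model

Let $\hat w_i$ be the noise in the latest packet of node $i$. The noise-free and the measured network-induced errors are
$$\varepsilon_i:=\bar y_i-h_{p,i}(x)-\hat w_i,\qquad \tilde\varepsilon_i:=\bar y_i-\tilde y_i=\varepsilon_i+\hat w_i-w_i.$$
Each node has a timer $\tau_i$ and a trigger variable $\eta_i$. The input is $\nu:=(v,w)$. The state $\xi:=(z,e,\varepsilon,\hat w,\tau,\eta)$ ranges over the closed set $\mathbb X$ on which all $\tau_i,\eta_i\ge0$. It determines
$$x=h_o(z)-e,\qquad \bar y=h_p(x)+\varepsilon+\hat w.\tag{3}$$

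The hybrid system $\mathcal H$ may flow as long as it stays in $\mathbb X$, according to
$$\begin{aligned}
\dot z&=f_o(z,\bar y),\\
\dot e&=f_e:=Dh_o(z)f_o(z,\bar y)-f_p(x,v),\\
\dot\varepsilon_i&=g_i:=Dh_{p,i}(\chi)f_p(\chi,0)-Dh_{p,i}(x)f_p(x,v),\\
\dot{\hat w}_i&=0,\qquad\dot\tau_i=1,\qquad\dot\eta_i\in\Psi_i .
\end{aligned}\tag{4}$$
The final formula for $g_i$ in [4] evaluates both Jacobians at $x$. We use only the continuity of $g_i$ and Assumption 3 below, so either version is covered.

Node $i$ may jump whenever $\tau_i\ge\underline\tau_i$. Its jump is
$$(\varepsilon_i,\hat w_i,\tau_i,\eta_i)^+=(0,w_i,0,\eta_i^0),\tag{5}$$
with all other components unchanged. The data $\Psi_i$, $\underline\tau_i$ and $\eta_i^0$ are specified in the next section. The set of interest is
$$\mathcal A:=\{\xi\in\mathbb X: e=0,\ \varepsilon=0,\ \eta=0\},\qquad |\xi|_{\mathcal A}=|(e,\varepsilon,\eta)|.$$

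## V. Design and analysis

**Assumption 3.** For each $i$ there are a locally Lipschitz function $W_i$, a continuous function $H_i\ge0$ of $(z,e,\varepsilon,\hat w,v)$, and constants $\underline\beta_i,\overline\beta_i>0$ and $L_i\ge0$ with the following properties. For all $\varepsilon_i$ we have $\underline\beta_i|\varepsilon_i|\le W_i(\varepsilon_i)\le\overline\beta_i|\varepsilon_i|$. For almost all $\varepsilon_i$ and all values of the other arguments,
$$\langle\nabla W_i(\varepsilon_i),g_i\rangle\le L_iW_i(\varepsilon_i)+H_i.\tag{6}$$

**Assumption 4.** There are a locally Lipschitz function $V$, functions $\underline\alpha,\overline\alpha,\alpha,\zeta\in\mathcal K_\infty$, continuous functions $\varrho_i\ge0$, and constants $\gamma_i,\mu_i>0$ with the following properties. For all $e$ we have $\underline\alpha(|e|)\le V(e)\le\overline\alpha(|e|)$. For almost all $e$ and all values of the other arguments,
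$$\langle\nabla V(e),f_e\rangle\le-\alpha(|e|)+\zeta(|\nu|+|\hat w|)+\sum_i\Big((\gamma_i^2-\mu_i)W_i^2(\varepsilon_i)-H_i^2-\varrho_i(|q_i|)\Big),\tag{7}$$
where $q_i:=h_{p,i}(\chi)-\tilde y_i$.

In [4], inequality (7) is printed with $\zeta(|\nu|)$, which is a stronger hypothesis. We allow a gain from $\hat w$ because the case study of [4] uses one.

We now describe the trigger of [4]. Fix $\lambda_i\in(0,1)$ and consider
$$\bar\phi_i'=-\pi_i(\bar\phi_i),\qquad\bar\phi_i(0)=\lambda_i^{-1},\qquad \pi_i(\rho):=\gamma_i(1+\rho^2)+2L_i\rho.\tag{8}$$
Since $\pi_i\ge\gamma_i$ on $[0,\infty)$, the solution decreases to $\lambda_i$ in a finite time $T_i>0$. This time is the constant $\tau^i_{\rm MIET}$ of [4]. Choose any $\underline\tau_i\in(0,T_i]$, $\sigma_i\in\mathcal K_\infty$ and $s_i\ge0$, and set
$$\Psi_i:=\varrho_i(|q_i|)-\omega_i(\tau_i)\,\overline\gamma_i\beta_iW_i^2(\tilde\varepsilon_i)-\sigma_i(\eta_i)+s_i,\tag{9}$$
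where $\overline\gamma_i:=\gamma_i\pi_i(\lambda_i)$ and $\beta_i:=2\overline\beta_i^2/\underline\beta_i^2$. The switch $\omega_i(\tau_i)$ equals $0$ for $\tau_i<T_i$, the interval $[0,1]$ for $\tau_i=T_i$, and $1$ for $\tau_i>T_i$.

The following is the main theorem of [4], with the dependence on $\hat w(0,0)$ made explicit. Its proof is in the appendix.

**Theorem 4.** Suppose that the regularity conditions of Section III and Assumptions 1–4 hold. Then $\mathcal H$, with trigger (9) and resets $\eta_i^0=0$, is persistently flowing. Moreover, there are $B\in\mathcal{KL}$ and $\Gamma,\theta\in\mathcal K_\infty$ such that every solution pair satisfies
$$|\xi(t,j)|_{\mathcal A}\le B(|\xi(0,0)|_{\mathcal A},t)+\Gamma(r)+\theta(s)\tag{10}$$
on its domain, where
$$r:=\max\Big\{\|\nu\|_\infty,\ \max_i|\hat w_i(0,0)|\Big\},\qquad s:=\sum_is_i.$$
In particular, over the solution pairs with $\max_i|\hat w_i(0,0)|\le\|\nu\|_\infty$, the set $\mathcal A$ is ISpS, and it is ISS if all $s_i=0$.

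**Remark 1.** The condition on $\hat w(0,0)$ is also used in [4], where every node transmits at time zero and the proof invokes $\|\hat w\|_\infty\le\|w\|_\infty$. It cannot be omitted.

To see this, take one sensor and the scalar system $\dot x=-x$, $\dot z=-z$, $h_p=h_o=\mathrm{id}$. Then $f_e=g=-e$. The assumptions hold, even as printed in [4], with $W=|\varepsilon|$, $L=0$, $H=|e|$, $V=\alpha(|e|)=e^2$, $\gamma=\mu=1$ and $\varrho=0$. Let $\nu=0$ and start from $z=e=\eta=0$ and $\varepsilon=-\hat w=M$. Then $\tilde\varepsilon=0$ and $\dot\eta=s-\sigma(\eta)$. The solution can therefore flow forever with $\varepsilon=M$, however large $M$ is.

The larger resets proposed in [4] are covered as well.

**Corollary 5.** Under the hypotheses of Theorem 4, restrict attention to inputs with $|w_i|\le\overline w_i$ everywhere and initial states with $|\hat w_i(0,0)|\le\overline w_i$. Then the conclusions also hold for the resets
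$$\eta_i^0=\gamma_i\lambda_i\big(\underline\beta_i\max\{|\tilde\varepsilon_i|-2\overline w_i,0\}\big)^2.$$

*Proof.* Since $|\tilde\varepsilon_i|-2\overline w_i\le|\varepsilon_i|$, we have
$$0\le\eta_i^0\le\gamma_i\lambda_iW_i^2(\varepsilon_i).\tag{11}$$
The proof of Theorem 4 uses no other property of the resets. ∎

## VI. Conclusions

We have proved the stability theorem of [4] under its own hypotheses, counting the initially stored noise as part of the input. The proof consists of one dissipation inequality, one monotonicity argument, and local existence for an ordinary differential equation. It uses no theorem of hybrid systems theory or ISS theory, and it gives the decay estimate explicitly through $(\mathrm{id}+ta)^{-1}$.

## Appendix

*Proof of Theorem 4.* Stop the solution of (8) at $T_i$ by setting $\phi_i(\tau_i):=\bar\phi_i(\min\{\tau_i,T_i\})$. This function is Lipschitz, takes values in $[\lambda_i,\lambda_i^{-1}]$, and satisfies
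$$\gamma_i\big(\phi_i'+\pi_i(\phi_i)\big)=\omega_i\overline\gamma_i\qquad\text{for }\tau_i\ne T_i.\tag{12}$$
Write $W_i$ for $W_i(\varepsilon_i)$, and define
$$U:=V(e)+\sum_i\big(\gamma_i\phi_iW_i^2+\eta_i\big),\qquad \Delta:=\alpha(|e|)+\sum_i\big(\mu_iW_i^2+\sigma_i(\eta_i)\big).$$
Both sums have one term for each of the $2N+1$ blocks $e,\varepsilon_i,\eta_i$, and that term lies between two $\mathcal K_\infty$ functions of the norm of the block. The largest block has norm between $|\xi|_{\mathcal A}/\sqrt{2N+1}$ and $|\xi|_{\mathcal A}$. Hence there are $\psi_1,\psi_2\in\mathcal K_\infty$ with
$$\psi_1(|\xi|_{\mathcal A})\le\min\{U,\Delta\},\qquad U\le\psi_2(|\xi|_{\mathcal A}).\tag{13}$$
In particular, $\Delta\ge2a(U)$ for $a:=\tfrac12\psi_1\circ\psi_2^{-1}$.

Fix any solution pair. It need not be complete or maximal.

**a) Flow analysis.** By (F1), inequalities (6) and (7) bound $\dot W_i$ and $\dot V$ at almost all flow times. Identity (12) also holds at almost all flow times, since $\dot\tau_i=1$. Using $2\gamma_i\phi_iW_iH_i\le\gamma_i^2\phi_i^2W_i^2+H_i^2$, we get
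$$\frac{d}{dt}\big(\gamma_i\phi_iW_i^2\big)\le H_i^2+\gamma_i\big(\phi_i'+2L_i\phi_i+\gamma_i\phi_i^2\big)W_i^2=H_i^2-\gamma_i^2W_i^2+\omega_i\overline\gamma_iW_i^2 .$$
Add (9), sum over $i$, and add (7). The terms $H_i^2$, $\gamma_i^2W_i^2$ and $\varrho_i$ cancel, leaving
$$\dot U\le-\Delta+s+\zeta(|\nu|+|\hat w|)+\sum_i\omega_i\overline\gamma_i\big(W_i^2-\beta_iW_i^2(\tilde\varepsilon_i)\big).$$
Each $\hat w_i$ equals its initial value or a sample of $w_i$, so $|\hat w_i|\le r$. Thus $|\varepsilon_i|\le|\tilde\varepsilon_i|+2r$, and
$$W_i^2\le2\overline\beta_i^2|\tilde\varepsilon_i|^2+8\overline\beta_i^2r^2\le\beta_iW_i^2(\tilde\varepsilon_i)+8\overline\beta_i^2r^2 .$$
It follows that
$$\dot U\le\kappa(r)+s-2a(U),\qquad \kappa(r):=\zeta\big((1+\sqrt N)r\big)+8r^2\sum_i\overline\gamma_i\overline\beta_i^2 .$$

**b) Jump analysis.** A jump of node $i$ changes $U$ by $\eta_i^0-\eta_i-\gamma_i\phi_iW_i^2$. This is nonpositive for $\eta_i^0=0$, and more generally under (11), because $\phi_i\ge\lambda_i$.

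**c) Stability estimate.** Proposition 3 and (13) now give
$$\psi_1(|\xi(t,j)|_{\mathcal A})\le b\big(\psi_2(|\xi(0,0)|_{\mathcal A}),t\big)+a^{-1}(\kappa(r)+s).$$
Bounding each of the two sums by twice its larger term yields (10), with
$$B(\rho,t):=\psi_1^{-1}\big(2b(\psi_2(\rho),t)\big),\qquad\theta(c):=\psi_1^{-1}\big(2a^{-1}(2c)\big),\qquad\Gamma:=\theta\circ\kappa .$$

**d) Persistently flowing property.** Suppose that the times $t$ in the domain of a maximal solution pair have a finite supremum $t^*$. Jumps of node $i$ are at least $\underline\tau_i$ apart, so there are finitely many jumps.

The variables $\hat w$ and $\tau$ are bounded, and so are $e,\varepsilon,\eta$ by (10). The variables $x$ and $z$ do not jump, and by (3) and (4) they solve (1) and (2). Assumption 2 bounds $x$ up to time $t^*$. Then (3) bounds $\bar y$, and Assumption 2 bounds $z$. Hence $\xi$ is bounded and $\dot\xi$ is essentially bounded. So $\xi$ has a final limit $\xi^*\in\mathbb X$, which it attains by maximality.

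By maximality again, no jump is possible from $\xi^*$. Therefore $\tau_i<\underline\tau_i\le T_i$ there, for every $i$. Use (F2) to solve (4) from $\xi^*$ with all $\omega_i=0$, extending $\sigma_i$ by zero to negative arguments. For a short time all $\tau_i<T_i$, so $\omega_i=0$ is the correct value. Moreover, $\dot\eta_i=\varrho_i(|q_i|)+s_i\ge0$ whenever $\eta_i\le0$, so $\eta_i$ stays nonnegative. This flow remains in $\mathbb X$ and prolongs the solution, a contradiction. ∎
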